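\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Explicit block orthogonal binary matrices for block sparse recovery with an optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Euler Squares yield deterministic binary matrices with orthogonal blocks. Their recovery guarantees rest on block coherence, which requires the number of rows to be quadratic in the number $s$ of active blocks. This paper removes the quadratic dependence. For $N$ blocks of any length $d\geq(2s\log N)^{C}$, we construct in deterministic polynomial time a block orthogonal binary matrix with $O(d(s+\log^{3}N))$ rows, from which convex minimization recovers every block $s$-sparse signal. The recovery is stable and robust, with absolute constants. For $s\geq\log^{3}N$ the number of rows is $O(sd)$, which is optimal among all matrices, random or deterministic. For longer blocks, the matrix can be chosen as a lift of an Euler Square matrix, so that any two columns share at most one nonzero position. We also show that neither block coherence nor the block restricted isometry property can give such a result for binary matrices of this kind.
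\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) uses sparsity to recover a vector from a small number of linear measurements. In many applications the vector is divided into $N$ blocks of length $d$, of which at most $s$ are nonzero. If $2s\leq N$, then at least $2sd$ measurements are needed to distinguish all such vectors. A Gaussian matrix with $O(sd+s\log(N/s))$ rows recovers them all by convex minimization \cite{em,sph}. For long blocks, therefore, random measurements cost only a constant per nonzero entry.

One would like the same performance from matrices that are deterministic, sparse and binary. Following \cite{devore,njs}, Sasmal, Jampana and Sastry \cite{sjs} used Generalized Euler Squares (GES) to construct binary matrices whose blocks have orthogonal columns. Their matrices have $m=nk$ rows and $k<n$ ones per column, and two columns overlap in at most $t$ places. Through the block coherence of \cite{ekb}, they obtained recovery when $d\leq k/t$ and $s<\frac12(1+\frac{k}{dt})$. Such signals have fewer than $\sqrt m$ nonzero entries. We show that deterministic block orthogonal binary matrices can handle \emph{a constant multiple of $m$} nonzero entries.

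Several deterministic approaches are available in the literature. Block coherence, even when optimized \cite{ctx}, needs order $s^{2}d$ rows. Explicit restricted isometries that pass the quadratic barrier were found by Bourgain et al.\ \cite{bdfkk} and improved by K\"ummerle and Mixon \cite{km}. The Kronecker product of the latter matrices with $I_d$ has $s^{3/2+o(1)}d$ rows, for the values of $N$ that they cover. Block restricted isometry constants are computed by means of Young tableaux in \cite{young}. Among binary matrices, the expanders of \cite{guv} give $s^{1+\alpha}d(\log N)^{O(1/\alpha)}$ rows for $0<\alpha\leq1$, with error bounds of $\ell_1$ type \cite{bgiks}. Expanders adapted to the block model can be smaller, but they are obtained at random \cite{ir}. No product $A\otimes I_d$ can give convex recovery from $O(sd)$ rows as $N/s\to\infty$, since $A$ needs order $s\log(N/s)$ rows \cite{fr}.

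Our contributions are as follows, with $C$ an absolute constant.
\begin{itemize}
\item For all $s$, $N$ and $d\geq(2s\log N)^{C}$, we construct a block orthogonal binary matrix with $O(d(s+\log^{3}N))$ rows that recovers all block $s$-sparse signals stably and robustly (Theorem~\ref{thm:main}). The row size is of optimal order even when $N$ is as large as $2^{s^{1/3}}$.
\item For $d\geq N(2s\log N)^{C}$, we obtain the same guarantee from a partial Euler Square, so that the coherence is at most $1/k$ (Theorem~\ref{thm:euler}).
\item We show that block coherence and block restricted isometry both force $m\geq\min\{Nd/2,\,s^{2}d/4\}$ in this class of matrices (Proposition~\ref{prop:barrier}).
\end{itemize}

The idea is to let the position $u$ inside a block serve as the seed of a pseudorandom sign matrix, which measures the $u$-th entries of all blocks. For any support, this determines the signal outside a small set of bad positions. Further measurements, which translate each block by a different amount as in an Euler Square, then determine the bad positions.

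Combining local maps that mostly succeed with a global spreading step is an idea from coding theory \cite{ael} and from explicit Euclidean sections \cite{indyk,glr}. The latter use dense transforms for the spreading. These are unavailable here, because a row of a block orthogonal binary matrix reads at most one entry of each block. The two new ingredients are a sign matrix with $O(s)$ rows and a logarithmic seed (Theorem~\ref{thm:sign}), and a decoder for translations (Lemma~\ref{lem:shift}). The remaining tools are known and are credited where they appear.

The paper is arranged as follows. Section 2 collects definitions and tools, and Section 3 explains the limits of block coherence. Sections 4 and 5 construct the sign matrices and reduce the number of bad seeds. Section 6 treats translations, and Section 7 assembles the binary matrix. Section 8 contains the recovery guarantees, and Section 9 concludes.

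\section{Basics of Compressed Sensing and Euler Squares}

We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. The Euclidean norm and the operator norm are both denoted by $\|\cdot\|$.

\subsection{Block sparse signal recovery}

Write $x\in\R^{Nd}$ as $(x_1,\dots,x_N)$ with $x_j\in\R^{d}$. It is \emph{block $s$-sparse} if at most $s$ blocks are nonzero. Put $\|x\|_{2,1}=\sum_j\|x_j\|$, and let $\sigma_s(x)$ be the distance in this norm from $x$ to the block $s$-sparse vectors. Given $y=\Phi_0x+e$ with $\|e\|\leq\eta$, the standard decoder returns a solution $\hat x$ of
\begin{equation}\label{eq:decoder}
\min_z\|z\|_{2,1}\quad\text{subject to}\quad\|\Phi_0z-y\|\leq\eta .
\end{equation}
A lower bound on sparse vectors is enough for this decoder. The following is the block form of an argument of Maurey, as used in \cite{oliveira,lm}.

\begin{proposition}\label{prop:recovery}
Suppose that each block of $\Phi_0$ has orthonormal columns, and that $\|\Phi_0v\|\geq\lambda\|v\|$ for all block $r$-sparse $v$, where $r\geq16s/\lambda^{2}$ is an integer. Then, for every $x$,
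\[
\|\hat x-x\|\leq\frac{\sigma_s(x)}{\sqrt s}+\frac{4\eta}{\lambda}.
\]
\end{proposition}

\begin{proof}
Let $v=\hat x-x\neq0$. Choose $j$ with probability $\|v_j\|/\|v\|_{2,1}$. Let $Z$ equal $\|v\|_{2,1}v_j/\|v_j\|$ in block $j$ and zero elsewhere. Then $\E Z=v$ and $\|\Phi_0Z\|=\|v\|_{2,1}$. The average $\bar Z$ of $r$ independent copies is block $r$-sparse, so
\[
\lambda^{2}\|v\|^{2}\leq\lambda^{2}\,\E\|\bar Z\|^{2}\leq\E\|\Phi_0\bar Z\|^{2}\leq\|\Phi_0v\|^{2}+\|v\|_{2,1}^{2}/r .
\]
Feasibility gives $\|\Phi_0v\|\leq2\eta$. If $S$ indexes the $s$ largest blocks of $x$, minimality gives
\[
\|v\|_{2,1}\leq2\|v_S\|_{2,1}+2\sigma_s(x)\leq2\sqrt s\,\|v\|+2\sigma_s(x).
\]
Hence $\lambda\|v\|\leq2\eta+\lambda\|v\|/2+\lambda\sigma_s(x)/(2\sqrt s)$, which is the claim.
\end{proof}

\subsection{Euler Squares and Euler arrays}

An \emph{intersection} of two $k$-tuples is a position where they agree.

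\begin{definition}
A $d\times N$ \emph{Euler array} of order $n$ and degree $k$ is an array of $k$-tuples over $n$ symbols in which tuples from the same column do not intersect. We call it a \emph{partial Euler Square} if, in addition, any two of its tuples intersect at most once.
\end{definition}

The rectangular form of GES$(n,k,t)$ in \cite{sjs} is an $n\times n^{t}$ Euler array. Let $a_i(u,j)$ be the $i$-th symbol of the tuple in row $u$ and column $j$ of an Euler array. Its \emph{matrix} $\Phi$ has size $nk\times Nd$. Column $(j,u)$ of $\Phi$ has ones in the rows $(i,a_i(u,j))$, $i\in[k]$, and zeros elsewhere. The $d$ columns with a given $j$ have disjoint supports. Thus $\Phi_0=\Phi/\sqrt k$ has orthonormal blocks.

\subsection{Tools}

We use the following five results.

\medskip\noindent\textbf{(T1) Small bias} \cite{nn}. From $O(\log q+\log\log M+\log(1/\varepsilon))$ uniform bits, one can compute in time polynomial in $M,q,1/\varepsilon$ a sequence of $M$ signs such that every product of between $1$ and $q$ distinct signs has expectation at most $\varepsilon$ in absolute value.

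For a polynomial $F$ in these signs, let $\|F\|_*$ be the sum of the absolute values of its multilinear coefficients. This norm is submultiplicative. If $\deg F\leq q$, then $\E F$ differs from its value for independent uniform signs by at most $\varepsilon\|F\|_*$.

\medskip\noindent\textbf{(T2) Expander walks} \cite[Section 3]{hlw}. For even $b$ and $t$, one can efficiently compute $t$ strings in $\{0,1\}^{b}$ from $b+O(t)$ uniform bits with the following property. For each set of density at most $1/32$, the probability that at least half of the strings lie in it is at most $16\cdot2^{-t}$. (Take a walk on an explicit expander of normalized second singular value at most $1/32$. Any given $t/2$ steps all lie in the set with probability at most $16^{1-t/2}$.)

\medskip\noindent\textbf{(T3) Random signs} \cite[Theorem 4.6.1]{vershynin}. There is an absolute $c_0\in(0,1)$ such that a $p\times p'$ matrix $M$ of independent uniform signs, with $p'\leq c_0p$, satisfies $\|M^{T}M/p-I\|\leq1/4$ with probability at least $1-2e^{-c_0p}$.

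\medskip\noindent\textbf{(T4) Incidences} \cite{bkt}. For each $\alpha<2$ there is $\tau\in(0,1/2)$ such that, for every prime $p$ and every $M\leq p^{\alpha}$, any $M$ points and $M$ lines in $\F_p^{2}$ have $O_\alpha(M^{3/2-\tau})$ incidences. This uniform version follows from the bound $O(M^{22/15})$ of \cite{sdz} for $M\leq p^{4/3}$ and the bound $M^{2}/p+M\sqrt p$ of \cite{vinh} for larger $M$.

\medskip\noindent\textbf{(T5) Parvaresh--Vardy codes} \cite[Theorem 3.3]{guv}. Let $P\in\F_q[X]$ be irreducible of degree $\nu$, and let $\mu$ be a positive integer. For $\deg f<\nu$ and $i\in\F_q$, put
\[
c_f(i)=\big((f^{\mu^{a}}\bmod P)(i)\big)_{a=0}^{3}\in\F_q^{4}.
\]
Every set $J$ of at most $\mu^{4}$ such polynomials gives at least $(q-4\nu\mu)|J|$ distinct pairs $(i,c_f(i))$ with $f\in J$, $i\in\F_q$.

\section{Limits of block coherence for binary matrices}

The block restricted isometry property of order $s$, with any constant below one, implies
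\begin{equation}\label{eq:upper}
\|\Phi_0x\|^{2}\leq2\|x\|^{2}\quad\text{for all block $s$-sparse }x .
\end{equation}
So does the condition $sd<(\mu_B^{-1}+d)/2$ on the block coherence $\mu_B$ used in \cite{ekb,sjs}, since the Gram matrix of $s$ orthonormal blocks has norm at most $1+(s-1)d\mu_B$. The next result adapts Chandar's argument \cite{chandar} to blocks.

\begin{proposition}\label{prop:barrier}
Let $\Phi$ be an $m\times Nd$ binary matrix with orthogonal blocks and $k$ ones per column, and let $s\leq N$. If $\Phi_0=\Phi/\sqrt k$ satisfies \eqref{eq:upper}, then $m\geq\min\{Nd/2,\,s^{2}d/4\}$.
\end{proposition}

\begin{proof}
Let $x$ be the indicator vector of $s$ blocks. The entries of $\Phi x$ sum to $sdk$, so $(sdk)^{2}/m\leq2k\cdot sd$. Thus $m\geq sdk/2$.

Suppose that $m<Nd/2$. Then some row has more than $2k$ ones, and by orthogonality they lie in distinct blocks. The indicator vector of $g=\min\{s,2k+1\}$ of these columns gives $g^{2}\leq2kg$. Hence $s\leq2k$, and $m\geq s^{2}d/4$.
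\end{proof}

\begin{remark}
The blocks of \cite{sjs} cannot reach the optimal order under any analysis. They are obtained by splitting each column of the GES array into $n/d$ parts. The $n$ matrix columns coming from any array column sum to the all-ones vector. Hence two different block $(n/d)$-sparse signals have the same measurements, and recovery requires $sd<n=m/k$.
\end{remark}

\section{Construction of sign matrices from short seeds}

In Sections 4--7, $q$ is a power of two larger than a suitable absolute constant, and
\[
\log N\leq q^{1/3}.
\]
Let $V=\F_2^{\log q}$, which we identify with the additive group of $\F_q$. A \emph{modulation} of a $V\times[N]$ matrix multiplies its $(i,j)$ entry by $\theta_j(i)$, where each $\theta_j$ is a character of $V$ or the negative of one. Modulations are needed only for Theorem~\ref{thm:euler}.

\begin{theorem}\label{thm:sign}
There are absolute constants $\rho_0>0$ and $a_0\in\mathbb N$, a set $\Sigma$ of size $q^{a_0}$, and matrices
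\[
B^{\sigma}=\begin{pmatrix}B_1^{\sigma}\\ B_2^{\sigma}\end{pmatrix},\qquad B_1^\sigma,B_2^\sigma\in\{\pm1\}^{V\times[N]},\qquad\sigma\in\Sigma,
\]
computable in time polynomial in $N$ and $q$, with the following property. For each $S\subseteq[N]$ with $|S|\leq\rho_0q$, all but a fraction $q^{-2/3}$ of the seeds $\sigma$ satisfy
\begin{equation}\label{eq:sign}
\|B^{\sigma}x\|\geq\frac{\sqrt q}{6}\,\|x\|\quad\text{for all $x\in\R^{N}$ supported on }S .
\end{equation}
The same holds after modulations of $B_1^\sigma$ and $B_2^\sigma$ that do not depend on $\sigma$.
\end{theorem}

The matrix $B_1$ will determine all but a small part $S_0$ of the coordinates in $S$, and $B_2$ will determine the rest. The matrix that describes the interference in the second step is very unbalanced. This is what permits a short seed without loss in the number of rows.

\subsection{Construction procedure}

Let $Y$ and $t$ be the powers of two with $\log^{9}q\leq Y<2\log^{9}q$ and $3\log q\leq t<6\log q$. Put $\varepsilon=q^{-12}$. Identifying bits with signs, generate the following four objects independently.
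\begin{enumerate}
\item A map $h:[N]\to\F_2^{\log(q/Y^{2})}$, whose bits come from (T1).
\item Signs $\alpha_{aj}$, for $a\in[Y^{2}]$ and $j\in[N]$, from (T1).
\item Maps $g_y:[N]\to\F_2^{\log(q/Y)}$, for $y\in[Y]$. Here (T2) produces $t$ seeds for (T1), each seed defines one map, and each of these maps is listed $Y/t$ times.
\item Signs $\gamma_{yj}$, for $y\in[Y]$ and $j\in[N]$, from (T1).
\end{enumerate}
Altogether this uses $O(\log q)$ bits, which we pad to $a_0\log q$. Write the elements of $V$ as pairs $(a,\beta)$ for $B_1$ and as pairs $(y,\beta)$ for $B_2$, by splitting their bits. Define
\[
B_1\big((a,\beta),j\big)=\alpha_{aj}(-1)^{\beta\cdot h(j)},\qquad
B_2\big((y,\beta),j\big)=\gamma_{yj}(-1)^{\beta\cdot g_y(j)} .
\]
A modulation flips a fixed set of output bits in each use of (T1). This preserves the bias, so it suffices to treat the unmodulated matrices.

\subsection{Proof of Theorem~\ref{thm:sign}}

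Take $\rho_0=\min\{c_0/2,1/128\}$ and fix $S$.

\medskip\noindent\emph{Step 1: few elements lie in large buckets.}
The buckets are the $q/Y^{2}$ sets $J_b=S\cap h^{-1}(b)$. Their average size is $\bar J=|S|Y^{2}/q\leq\rho_0Y^{2}$. Let $Z$ count the unordered pairs in $S$ that share a bucket, and put $\bar Z=\binom{|S|}{2}Y^{2}/q$.

For uniform $h$, the indicators in $Z$ are pairwise independent, so $\E(Z-\bar Z)^{2}\leq\bar Z\leq qY^{2}$. Each indicator has degree at most $2\log q$ and $\|\cdot\|_*$-norm one. For our $h$ it follows that $\E(Z-\bar Z)^{2}\leq qY^{2}+\varepsilon q^{4}$. Except with probability $O(Y^{2}/q)$, we therefore have $Z\leq\bar Z+q/2$, and
\[
\sum_b(|J_b|-\bar J)^{2}\leq2(Z-\bar Z)+|S|\leq2q .
\]
Call $J_b$ \emph{heavy} if $|J_b|>2\rho_0Y^{2}$, and \emph{light} otherwise. A heavy bucket satisfies $|J_b|\leq2(|J_b|-\bar J)^{2}/(\rho_0Y^{2})$. So the heavy buckets contain at most $4q/(\rho_0Y^{2})$ elements. Fix such an $h$.

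\medskip\noindent\emph{Step 2: most light buckets are well conditioned.}
For a nonempty light bucket, put
\[
M_b=(\alpha_{aj})_{a\in[Y^2],\,j\in J_b},\qquad F_b=\tr\big(2(M_b^{T}M_b/Y^{2}-I)\big)^{8\log Y}.
\]
Then $F_b\geq0$, its degree is at most $16\log Y$, and $\|F_b\|_*\leq(2Y^{2})^{8\log Y}=q^{o(1)}$. For uniform signs, the $F_b$ are independent, and (T3) gives
\[
\E F_b\leq Y^{2}\cdot Y^{-8}+2e^{-c_0Y^{2}}(2Y^{2})^{8\log Y}\leq2Y^{-6}.
\]
Let $F=\sum_bF_b$, and let $\bar F\leq2q/Y^{8}$ be its mean for uniform signs. For our signs,
\[
\E(F-\bar F)^{2}\leq q^{1+o(1)}+\varepsilon q^{2+o(1)}.
\]
Thus $F\leq q/Y^{4}$, except with probability $q^{-1+o(1)}$. Fix such signs. The light buckets with $F_b\geq1$ then contain at most $q/Y^{2}$ elements.

Let $S_1$ be the union of the light buckets with $F_b<1$, and let $S_0=S\setminus S_1$. For large $q$,
\begin{equation}\label{eq:thin}
|S_0|\leq(1+4/\rho_0)\,q/Y^{2}\leq q/(128Y).
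\end{equation}
Each bucket in $S_1$ satisfies $\|M_b^{T}M_b/Y^{2}-I\|<1/2$. Parseval's identity in $\beta$ separates the buckets. For $x$ supported on $S$, it gives
\begin{equation}\label{eq:B1}
\|B_1x\|^{2}\geq\frac{q}{Y^{2}}\sum_{J_b\subseteq S_1}\|M_bx_{J_b}\|^{2}\geq\frac q2\,\|x_{S_1}\|^{2}.
\end{equation}

\medskip\noindent\emph{Step 3: the remaining elements are often isolated.}
Call a map $g$ \emph{good for} $j\in S_0$ if the value $g(j)$ is shared by no other element of $S_0$ and by at most $Y$ elements of $S_1$. For one map from (T1), two given elements collide with probability at most $Y/q+\varepsilon\leq2Y/q$. By \eqref{eq:thin} and Markov's inequality, the map fails to be good for $j$ with probability at most
\[
2Y|S_0|/q+2|S|/q\leq1/32 .
\]
Let $I_j$ be the set of $y\in[Y]$ for which $g_y$ is good for $j$. By (T2) and a union bound, $|I_j|\geq Y/2$ for all $j\in S_0$, except with probability $16q^{-2}$. Fix such maps.

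\medskip\noindent\emph{Step 4: the interference is bounded.}
Form a bipartite multigraph on $S_0\cup S_1$. Join $j\in S_0$ to $l\in S_1$ once for each $y\in I_j$ with $g_y(j)=g_y(l)$, and give this edge the sign $\gamma_{yj}\gamma_{yl}$. The pair $(y,l)$ determines the edge. Hence the degrees are at most $Y^{2}$ in $S_0$ and at most $Y$ in $S_1$. For the same reason, the edge signs are independent and uniform when the $\gamma$'s are.

Let $H$ be the signed $S_0\times S_1$ adjacency matrix. Write $HH^{T}=\Delta+W$, where $\Delta$ is the diagonal matrix of degrees. Let $w$ be the least integer with $Y^{w}\geq q^{4}$, so that $w\leq\log q$. Then $\tr W^{2w}$ is a signed sum over closed walks of length $4w$ that start in $S_0$ and never leave a vertex of $S_1$ by the edge just used. There are at most $qY^{6w}$ such walks.

For uniform signs, a walk contributes to the expectation only if it uses each edge an even number of times. It then has at most $2w$ distinct edges. Each of its vertices in $S_1$ meets at least two of these, so it visits at most $w$ vertices of $S_1$. Classify its steps as follows:
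\begin{itemize}
\item a step along an edge already used, with at most $2w$ choices;
\item a step to a new vertex of $S_1$, with at most $Y^{2}$ choices;
\item a step along a new edge whose end in $S_1$ has already been visited, with at most $wY$ choices.
\end{itemize}
There are at most $w$ steps of the second kind, and at most $2w$ of the last two kinds together. So at most $q\,3^{4w}(2w)^{4w}Y^{3w}$ walks contribute. Since $\tr W^{2w}$ has degree at most $8w\leq q$, our signs satisfy
\[
\E\tr W^{2w}\leq q(6w)^{4w}Y^{3w}+\varepsilon qY^{6w}.
\]
For large $q$ we have $(6w)^{4}\leq\sqrt Y$. As $q^{4}\leq Y^{w}\leq q^{4}Y$, Markov's inequality yields
\[
\Pr\big(\|W\|>Y^{2}\big)\leq qY^{-w/2}+\varepsilon qY^{2w}\leq q^{-1}+Y^{2}q^{-3}.
\]
Outside this event, $\|H\|\leq\sqrt2\,Y$.

\medskip\noindent\emph{Step 5: conclusion.}
For $x$ supported on $S$, put $z_{y,b}=\sum_{l:\,g_y(l)=b}\gamma_{yl}x_l$. By Parseval's identity, $\|B_2x\|^{2}=(q/Y)\|z\|^{2}$. For $j\in S_0$,
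\[
\sum_{y\in I_j}\gamma_{yj}\,z_{y,g_y(j)}=|I_j|\,x_j+(Hx_{S_1})_j .
\]
Different $j$ use disjoint entries of $z$, so the vector on the left has norm at most $\sqrt Y\|z\|$. Consequently
\[
\|x_{S_0}\|\leq2\|B_2x\|/\sqrt q+2\sqrt2\,\|x_{S_1}\| .
\]
Together with \eqref{eq:B1} and the Cauchy--Schwarz inequality, this gives
\[
\sqrt q\,\|x\|\leq2\|B_2x\|+(4+\sqrt2)\|B_1x\|\leq6\|Bx\| .
\]
The excluded events have total probability $q^{-1+o(1)}\leq q^{-2/3}$. \qed

\section{Reduction of the number of bad seeds}

The fraction of bad seeds in Theorem~\ref{thm:sign} is small, but their number may be close to $|\Sigma|$ on a logarithmic scale. We reduce it by letting each position in a block name several seeds. The method is Zuckerman's point--line condenser \cite{zuckerman}. Let $G$ be the additive group $\F_{q^{5}}^{\,8}$, so that $|G|=q^{40}$.

\begin{lemma}\label{lem:condense}
There are positive integers $R,L$, bounded by an absolute constant, and maps $\pi_1,\dots,\pi_L:G^{R}\to\Sigma$, computable in time polynomial in $q$, such that every $\mathcal B\subseteq\Sigma$ of density at most $q^{-1/2}$ satisfies
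\[
\big|\{u\in G^{R}:\pi_\ell(u)\in\mathcal B\text{ for all }\ell\}\big|\leq q^{R/3}.
\]
\end{lemma}

\begin{proof}
Say that a family of maps from a set $X$ to $\Sigma$ has \emph{exponent} $\beta$ if, for every such $\mathcal B$, only $O(|X|^{\beta})$ elements are sent into $\mathcal B$ by all the maps. The identity on $\Sigma$ has exponent $\beta_0=1-1/(2a_0)$. Take $\tau$ from (T4) with $\alpha=1+\beta_0$.

Suppose that a family on $X$ has exponent $\beta\leq\beta_0$. Choose a prime $p$ with $|X|/4\leq p^{2}\leq|X|$, and identify $\F_p^{2}$ with a subset of $X$. For each map $\pi$ of the family, define two maps on $X'=\F_p^{3}$:
\[
(a,b,c)\mapsto\pi(a,b),\qquad(a,b,c)\mapsto\pi(c,ac+b).
\]
Let $P\subseteq\F_p^{2}$ be the set sent into $\mathcal B$ by all the old maps. Then $|P|=O(p^{2\beta})$, which is at most $p^{\alpha}$ for large $q$. A triple sent into $\mathcal B$ by all the new maps is an incidence between a point of $P$ and a line whose slope and intercept form a pair in $P$. By (T4), there are $O(p^{2\beta(3/2-\tau)})$ such triples. So the new family has exponent $(1-2\tau/3)\beta$, and $|X'|\geq|X|^{3/2}/8$.

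After an absolute number of steps, the exponent is at most $1/320$ and $|G|\leq|X|\leq q^{O(1)}$. Let $R$ be maximal with $|G|^{R}\leq|X|$, and identify $G^{R}$ with a subset of $X$. Since $|X|\leq|G|^{2R}=q^{80R}$, the set in the statement has size $O(q^{R/4})\leq q^{R/3}$.
\end{proof}

A \emph{line in direction $r$} in $G^{R}$ is obtained by fixing all coordinates except the $r$-th.

\begin{lemma}\label{lem:lines}
Let $K\geq1$. Every $A\subseteq G^{R}$ with $|A|\leq K^{R}$ has a partition $E_1,\dots,E_R$ such that $E_r$ has at most $K$ points on each line in direction $r$.
\end{lemma}

\begin{proof}
The case $R=1$ is immediate. In general, let $E_1$ consist of the points of $A$ on those lines in direction $1$ that contain at most $K$ points of $A$. The other points occupy at most $K^{R-1}$ lines. Apply induction to their projection on the last $R-1$ coordinates, and pull the partition back.
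\end{proof}

\section{Construction of translations using finite fields}

Apply (T5) with $\nu=\lfloor q^{1/3}\rfloor$ and $\mu=\lceil q^{1/4}\rceil$. The required irreducible polynomial can be found in deterministic polynomial time \cite{shoup}. As $q^{\nu}\geq N$, we may assign distinct polynomials to the blocks. Write $c_j:\F_q\to\F_q^{4}$ for the word of block $j$. Two of these words agree in fewer than $\nu$ positions, as their first components show. With $\kappa=8\nu\mu$, we have for large $q$
\begin{equation}\label{eq:kappa}
\kappa\leq q/4,\qquad\kappa\nu\leq q .
\end{equation}

Identify $\F_q\times\F_q^{4}$ with $\F_{q^{5}}$ as a set. Give $\zeta=(i,c)$ the \emph{label} $(1,\zeta,\dots,\zeta^{7})\in G$, and call $i$ the \emph{position} of this label. By the Vandermonde determinant, any eight distinct labels are linearly independent. Since the characteristic is two, different sets of at most four labels have different sums.

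Let $v_{ij}$ be the label of $(i,c_j(i))$. For $f\in\R^{G}$, write $(\tau_vf)(w)=f(w+v)$. Fix arbitrary signs $\theta_{ij}$. For $x=(x_1,\dots,x_N)$ with $x_j\in\R^{G}$, define
\[
(\Psi x)_i=\sum_j\theta_{ij}\,\tau_{v_{ij}}x_j\in\R^{G},\qquad i\in\F_q .
\]
For $E\subseteq G$, let $x|_E$ be obtained by setting the entries outside $E$ to zero in every block.

\begin{lemma}\label{lem:shift}
Let $0<\rho\leq1$, let $x$ have at most $\rho q$ nonzero blocks, and let $|E|\leq\sqrt q/4$. Then
\[
\|x|_E\|\leq\sqrt{2/q}\;\|\Psi x\|+4\sqrt\rho\;\|x\| .
\]
\end{lemma}

\begin{proof}
Let $S$ index the nonzero blocks. For nonempty $J\subseteq S$, (T5) shows that at least $(q-\kappa/2)|J|$ labels are used by the members of $J$. Since there are $q|J|$ uses in total, at least $(q-\kappa)|J|$ labels are used exactly once. Some member of $J$ therefore shares at most $\kappa$ labels with the others. Removing such members one at a time, we order $S$ so that each element shares at most $\kappa$ labels with later elements. Let the last element that uses a label be its \emph{owner}. Each $j\in S$ owns all but at most $\kappa$ of its labels.

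Call a position \emph{spoiled} if it is the position of a label in some set of at most four labels whose sum lies in $E+E$. There are at most $|E|^{2}$ such sets, so at most $4|E|^{2}\leq q/4$ positions are spoiled. Let $I_j$ be the set of unspoiled $i$ for which $j$ owns $v_{ij}$. By \eqref{eq:kappa}, $|I_j|\geq q/2$. Define
\[
\xi_j=\frac{x_j|_E}{|I_j|}\quad(j\in S),\qquad z_i=\sum_{j\in S:\ i\in I_j}\theta_{ij}\,\tau_{v_{ij}}\xi_j\quad(i\in\F_q).
\]
The terms of $z_i$ have distinct labels at an unspoiled position, so their supports are disjoint. Hence
\begin{equation}\label{eq:z}
\|z\|^{2}=\sum_j|I_j|\,\|\xi_j\|^{2}\leq\frac2q\,\|x|_E\|^{2}.
\end{equation}
For $l\in S$,
\[
(\Psi^{T}z)_l=\sum_{j\in S}\sum_{i\in I_j}\theta_{il}\theta_{ij}\,\tau_{v_{il}+v_{ij}}\xi_j .
\]
We split this sum into three parts.

(i) The terms with $j=l$ add up to $x_l|_E$.

(ii) The terms with $j\neq l$ and $v_{ij}=v_{il}$ add up to $\sum_jU_{lj}\xi_j$ for a scalar $S\times S$ matrix $U$. Its absolute row sums are at most $\kappa$, because each such term corresponds to a label that $l$ uses but does not own. Its absolute column sums are at most $\nu|S|$. So $\|U\|\leq\sqrt{\kappa\nu|S|}\leq q\sqrt\rho$. Taken over all $l\in S$, this part has norm at most $q\sqrt\rho\,\|\xi\|\leq2\sqrt\rho\,\|x|_E\|$.

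(iii) For fixed $l$, consider two distinct terms $(i,j)$ and $(i',j')$ with $v_{ij}\neq v_{il}$ and $v_{i'j'}\neq v_{i'l}$. Their translations differ by a sum of two distinct labels if $i=i'$, and of four distinct labels otherwise. As $i$ is unspoiled, this sum is not in $E+E$. So these terms have disjoint supports, and their sum has norm at most $\|z\|$. Taken over all $l\in S$, this part has norm at most $\sqrt{|S|}\,\|z\|\leq\sqrt{2\rho}\,\|x|_E\|$.

On the blocks in $S$ we thus have $\Psi^{T}z=x|_E+e$ with $\|e\|\leq4\sqrt\rho\,\|x|_E\|$. Therefore
\[
\|x|_E\|^{2}=\langle z,\Psi x\rangle-\langle e,x\rangle\leq\|z\|\,\|\Psi x\|+4\sqrt\rho\,\|x|_E\|\,\|x\|,
\]
and \eqref{eq:z} completes the proof.
\end{proof}

\section{Construction of the binary matrix}

Take $R$, $L$ and $\pi_\ell$ from Lemma~\ref{lem:condense}, and put $D=|G|^{R}=q^{40R}$. We define an array with rows $u\in G^{R}$, columns $j\in[N]$ and symbols in $G^{R}\times\{\pm1\}$. Its tuples have $k=(2L+R)q$ positions, of two types.
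\begin{itemize}
\item \emph{Sign positions.} For $\ell\in[L]$ and each of the $2q$ row indices $i$ of the matrices $B^{\sigma}$, the symbol is $\big(u,\;B^{\pi_\ell(u)}(i,j)\big)$.
\item \emph{Translation positions.} For $r\in[R]$ and $i\in\F_q$, the symbol is $(u',+1)$, where $u'$ is obtained from $u$ by adding $v_{ij}$ to its $r$-th coordinate.
\end{itemize}
For a fixed column and position, the symbol determines $u$. So this is a $D\times N$ Euler array of order $2D$. Let $\Phi$ be its matrix.

The positions fall into $2L+R$ groups, each indexed by $V$. A \emph{modulation} of $\Phi$ multiplies the ones belonging to position $i$ and block $j$ by $\theta_j(i)$, where on each group $\theta_j$ is a character of $V$ or the negative of one.

\begin{theorem}\label{thm:core}
There are absolute constants $\rho,\lambda\in(0,1)$ such that
\[
\|\Phi x\|\geq\lambda\sqrt k\,\|x\|
\]
whenever $x$ has at most $\rho q$ nonzero blocks. The same holds for every modulation of $\Phi$.
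\end{theorem}

\begin{proof}
Choose an absolute $\rho\leq\min\{\rho_0,1/(64R^{2})\}$. Fix the modulation, and let $S$ index the nonzero blocks of $x$. For each $\ell$, the modulation acts on the matrices $B^{\sigma}$ used in the corresponding sign positions. Let $\mathcal B$ be the set of seeds for which \eqref{eq:sign} fails under at least one of these $L$ modulations. Its density is at most $Lq^{-2/3}\leq q^{-1/2}$. By Lemma~\ref{lem:condense}, the set
\[
A=\{u:\pi_\ell(u)\in\mathcal B\text{ for all }\ell\}
\]
has size at most $q^{R/3}\leq(\sqrt q/4)^{R}$.

Write $x(u)=(x_j(u))_{j\in[N]}$. At a sign position $(\ell,i)$, consider the two entries of $\Phi x$ with symbols $(u,+1)$ and $(u,-1)$. Their difference is the $i$-th entry of $B^{\pi_\ell(u)}x(u)$, with $B^{\pi_\ell(u)}$ modulated. For $u\notin A$, some $\ell$ satisfies \eqref{eq:sign}. Using $a^{2}+b^{2}\geq(a-b)^{2}/2$ and summing over $u\notin A$, we get
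\begin{equation}\label{eq:good}
\|\Phi x\|^{2}\geq\frac q{72}\,\|x|_{A^{c}}\|^{2}.
\end{equation}

Partition $A$ into $E_1,\dots,E_R$ by Lemma~\ref{lem:lines}, with $K=\sqrt q/4$. The translation positions with index $r$ act as a separate copy of $\Psi$ on each line in direction $r$. Apply Lemma~\ref{lem:shift} on each such line, with $E$ its intersection with $E_r$. Minkowski's inequality over the lines gives
\begin{equation}\label{eq:bad}
\|x|_{E_r}\|\leq\sqrt{2/q}\,\|\Phi x\|+4\sqrt\rho\,\|x\| .
\end{equation}
By \eqref{eq:good}, \eqref{eq:bad} and the triangle inequality,
\[
\|x\|\leq(9+2R)\,\|\Phi x\|/\sqrt q+4R\sqrt\rho\,\|x\| .
\]
The last term is at most $\|x\|/2$. Since $k=(2L+R)q$ and $L,R$ are bounded, the theorem follows.
\end{proof}

\section{Recovery guarantees for block sparse signals}

\subsection{General block lengths}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $s\geq1$, $N\geq2$ and $d\geq(2s\log N)^{C}$ be integers. In deterministic time polynomial in $Nd$, one can construct a $d\times N$ Euler array of order $n\leq4d$ and degree $k\leq C(s+\log^{3}N)$. Its matrix $\Phi$ is binary, has orthogonal blocks, and has
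\[
m=nk\leq4C\,d\,(s+\log^{3}N)
\]
rows. The matrix $\Phi_0=\Phi/\sqrt k$ satisfies the following.
\begin{enumerate}
\item $\|\Phi_0x\|\geq\|x\|/C$ for every block $2s$-sparse $x$.
\item For every $x\in\R^{Nd}$ and every $y=\Phi_0x+e$ with $\|e\|\leq\eta$, each solution of \eqref{eq:decoder} obeys
\[
\|\hat x-x\|\leq\frac{\sigma_s(x)}{\sqrt s}+C\eta .
\]
\end{enumerate}
In particular, every block $s$-sparse signal is recovered exactly from noiseless measurements.
\end{theorem}

\begin{proof}
Take $\rho,\lambda$ from Theorem~\ref{thm:core}. Let $q$ be the least power of two that is large enough for Sections 4--7 and satisfies $\rho q\geq\lceil16s/\lambda^{2}\rceil$ and $q\geq\log^{3}N$. Then $k=O(q)=O(s+\log^{3}N)$. Moreover $D=q^{40R}\leq d$ if $C$ is large enough.

Place $\lceil d/D\rceil$ copies of the array of Section 7 below one another, on disjoint sets of symbols, and retain $d$ rows. The order is $2D\lceil d/D\rceil\leq4d$. The matrix is a direct sum of copies of the earlier one, with some columns deleted. Both operations preserve the inequality of Theorem~\ref{thm:core}. This proves the first assertion, and Proposition~\ref{prop:recovery} gives the second. Every ingredient is computable in time polynomial in $N$, $q$ and $d$, and $q\leq d$.
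\end{proof}

\begin{remark}
For $\log^{3}N\leq s\leq N/2$, the row size is within a constant factor of the bound $2sd$, which holds for every matrix and every decoder. Some dependence on $N$ is unavoidable in our class. Distinct columns require $m^{k}\geq N$, and disjoint supports require $m\geq kd$. Hence $m\geq d\log N/\log m$.
\end{remark}

\subsection{Partial Euler Squares}

The matrices of \cite{njs,sjs} also have small ordinary coherence. This feature can be retained by combining our array with an Euler Square, in the manner of MacNeish's product \cite{macneish}.

\begin{theorem}\label{thm:euler}
For a suitable absolute $C$ and all $d\geq N(2s\log N)^{C}$, the array in Theorem~\ref{thm:main} can be chosen to be a partial Euler Square. Its matrix then has coherence at most $1/k$.
\end{theorem}

\begin{proof}
Choose $q$ as before, and let $a_i(u,j)$ be the array of Section 7. Let $Q$ be the least power of two with $Q\geq\max\{N,k\}$. Choose distinct $f_1,\dots,f_N\in\F_Q$. Embed $V$ as an additive subgroup of $\F_Q$, and map the $2L+R$ groups of positions by translation onto distinct cosets of $V$. This assigns distinct elements $\omega_i\in\F_Q$ to the $k$ positions. Define an array with rows $(u,w)\in G^{R}\times\F_Q$ by
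\[
a'_i\big((u,w),j\big)=\big(a_i(u,j),\;w+\omega_if_j\big).
\]
The second component is the usual Euler Square of linear polynomials.

Tuples from the same column do not intersect. For $j\neq l$, the equation $w+\omega_if_j=w'+\omega_if_l$ holds for at most one $i$. So $a'$ is a partial Euler Square with $DQ$ rows and order $2DQ$.

Apply the orthogonal Walsh--Hadamard transform in the $\F_Q$-coordinate, both to each block and to the measurements at each position. This preserves norms and block sparsity. The matrix of $a'$ becomes a direct sum over the additive characters $\chi$ of $\F_Q$. The summand for $\chi$ is the matrix of $a$, with the ones at position $i$ and block $j$ multiplied by $\chi(\omega_if_j)$. On each group of positions, this factor is a character of $V$ or its negative. Each summand is thus a modulation, and Theorem~\ref{thm:core} gives the same lower bound for the direct sum.

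Finally, $DQ\leq Nq^{O(1)}\leq d$ for large $C$. Stacking copies on disjoint symbols and deleting rows creates no new intersections, so the proof finishes as before.
\end{proof}

\begin{remark}
A partial Euler Square of order $n$ and degree at least two has at most $n^{2}$ tuples. At the smallest permitted $d$, Theorem~\ref{thm:euler} gives $Nd\geq n^{2}/(2s\log N)^{O(1)}$ tuples. This is $n^{2-o(1)}$ when $s=N^{o(1)}$. The column size is then close to the maximum possible, while for $s\geq\log^{3}N$ the signals recovered have $\Omega(m)$ nonzero entries.
\end{remark}

\section{Concluding Remarks}

For blocks of polynomial length and $s\geq\log^3N$, deterministic block orthogonal binary matrices need no more rows, up to a constant factor, than Gaussian matrices. By Proposition~\ref{prop:barrier}, this cannot be seen through block coherence or block restricted isometry.

The result is asymptotic. The constant $C$, which is also the exponent in the block length, is large because of the iteration in Lemma~\ref{lem:condense}, and we make no claim for practical sizes. We do not know how short the blocks of such an explicit matrix can be, or whether a complete Generalized Euler Square admits an explicit partition into orthogonal blocks with the same guarantee.

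\end{document}
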